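# Consistency of Local Similarity Discriminant Analysis from a Single Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Cazzanti and Gupta that the error of *local similarity discriminant analysis* (local SDA) converges to the Bayes error. The idea is to stop reading the training sequence at the $k$th copy of the test sample. The class counts in the neighborhood are then ordinary counts over an initial segment of the data. The strong law of large numbers is applied once, before any neighbor is selected, and the analysis of the classifier is deterministic. The original hypotheses are unchanged. With the usual convention for ties, the same argument gives almost sure convergence and allows the neighborhood size to depend on the data.

## 1. Consistent Classification from Similarities

A similarity-based classifier sees its samples only through a function $s(x,z)$, which need not be symmetric or related to any metric. It is *consistent* if its expected error approaches the Bayes error as the number $n$ of training samples grows. Similarity discriminant analysis fits a maximum entropy model to the similarities between a sample and the class centroids [Gupta et al., 2007]. Local SDA fits this model to the $k$ training samples most similar to the test sample [Cazzanti & Gupta, 2007].

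Cazzanti and Gupta showed that local SDA is consistent when $k\to\infty$ and $k/n\to0$, under two conditions: only identical samples have maximal similarity, and a training sample has positive probability of being maximally similar to the test sample. We show that their theorem follows directly from the convergence of empirical frequencies.

Section 2 describes the earlier arguments and what we borrow from them. Section 3 defines the classifier, and Section 4 proves the theorem. Section 5 compares the proofs and notes some consequences.

## 2. Prior Research on the Consistency of Local Classifiers

The closest work is the original proof [Cazzanti & Gupta, 2007, Section 5], which has four steps. First, a lemma adapted from [Devroye et al., 1996, Lemma 5.1] uses the strong law to show that the $k$th neighbor is eventually maximally similar to the test sample. Second, the fitted distributions are observed to become point masses, so that only the local class priors matter. Third, the strong law is applied again, this time to the labels of the neighbors. Fourth, convergence of the error is inferred from convergence of the priors. The last two steps are stated briefly. To complete them along those lines, one must find the joint law of the labels in a data-dependent set that varies with $n$, and then pass from estimated probabilities to decisions. Local SDA has since been benchmarked and extended [Chen et al., 2009, Sadowski et al., 2010], but we know of no simpler proof of its consistency.

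Consistency of the $k$-NN classifier is classical [Cover & Hart, 1967, Stone, 1977]. Chaudhuri and Dasgupta prove it for two classes in a setting that includes atomic distributions on metric spaces, using Chernoff and Hoeffding bounds and a differentiation condition [Chaudhuri & Dasgupta, 2014]. Their almost sure statement assumes $k/\log n\to\infty$. Almost sure consistency is known to be sensitive to the handling of ties [Devroye et al., 1994, Kumari & Pestov, 2024].

On a discrete space one can instead take a vote among *all* training copies of the test sample. This is the fundamental rule [Devroye et al., 1996, Chapter 27], which is consistent because empirical frequencies converge. Our proof recognizes local SDA as the fundamental rule applied to a shorter training sequence.

Two observations below are due to Cazzanti and Gupta: there are eventually $k$ copies of the test sample, and the fitted distributions then degenerate. We prove both where they are needed. Stopping a sequence at its $k$th visit to a state is a standard device, familiar from Markov chains. The only results we use without proof are the strong law of large numbers and dominated convergence.

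## 3. Local SDA

Let the test pair $(X,Y)$ and the training pairs $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\mathcal B\times\{1,\ldots,G\}$. The similarity is a function $s:\mathcal B\times\mathcal B\to\Omega$, where $\Omega\subset\mathbb R$ is discrete and has a largest element $s_{max}$.

The neighborhood of $x$ consists of the $k$ samples among $X_1,\ldots,X_n$ with the largest values of $s(x,X_i)$. The usual convention is to break ties *by index*, in favor of earlier samples [Devroye et al., 1996]. The original paper names no convention, so we also cover every *label-blind* rule. Such a rule selects the neighbors using only $x,X_1,\ldots,X_n$ and a random variable $U$ independent of all the pairs.

Let $\mathcal X_g$ be the list of neighbors from class $g$, let $k_g$ be its length, and let $H=\{g:k_g>0\}$. Classes outside $H$ are dropped. Each class $h\in H$ has a centroid

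$$\mu_h\in\arg\max_{\mu\in\mathcal X_h}\sum_{z\in\mathcal X_h}s(z,\mu).$$

For $g\in H$, let $Q_g$ be the maximum entropy pmf of a vector $(S_h)_{h\in H}\in\Omega^H$ subject to

$$E_{Q_g}[S_h]=\frac1{k_g}\sum_{z\in\mathcal X_g}s(z,\mu_h),\qquad h\in H. \tag{1}$$

The local prior of class $g$ is proportional to $k_g+a$, with $a=0$ for the maximum likelihood estimate and $a=1$ for the Laplace correction. Local SDA minimizes the estimated misclassification cost. (The "arg max" in equation (9) of the original paper is a misprint for the "arg min" of its equation (3).) For the zero-one cost, which is the subject of the theorem, the rule is

$$\hat y_n(x)\in\arg\max_{g\in H}\ (k_g+a)\,Q_g\big((s(x,\mu_h))_{h\in H}\big). \tag{2}$$

Ties between centroids or between classes may be resolved in any measurable way. The original classifier switches to a nearest centroid rule when $k\le3$, which has no effect as $k\to\infty$.

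## 4. Consistency

Let $L_n$ be the probability that $\hat y_n(X)\ne Y$, given the training pairs and any randomization, and let $L^*$ be the Bayes error.

**Theorem:** Let $Z$ be a random training sample. Suppose that, for almost every test sample $x$, $s(x,Z)=s_{max}$ holds exactly when $Z=x$, and this event has positive probability. Let $k=k_n$ satisfy $k\to\infty$ and $k/n\to0$. Then $E[L_n]\to L^*$ under any label-blind tie rule. If ties are broken by index, then also $L_n\to L^*$ with probability one.

**Proof:** Write $p(x)=P(X=x)$ and $p(x,g)=P(X=x,Y=g)$. The points $x$ satisfying the hypothesis have $p(x)>0$, so they form a countable set of probability one, and we restrict $\mathcal B$ to this set. Then

$$L_n-L^*=\sum_{x\in\mathcal B}\Big[\max_g p(x,g)-p\big(x,\hat y_n(x)\big)\Big], \tag{3}$$

and the term for $x$ lies between $0$ and $p(x)$. Let $N_m(x,g)$ count the occurrences of $(x,g)$ among the first $m$ training pairs. By the strong law, with probability one,

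$$N_m(x,g)/m\to p(x,g)\quad\text{as }m\to\infty,\ \text{for all }x\text{ and }g. \tag{4}$$

*Ties by index.* Fix a training sequence satisfying (4), and fix $x$. The first $n$ samples contain $(p(x)+o(1))n$ copies of $x$, which is more than $k$ for large $n$. Let $m\le n$ be the position of the $k$th copy. The neighbors of $x$ are exactly its copies among the first $m$ samples, so

$$k_g=N_m(x,g)\quad\text{for every }g. \tag{5}$$

Every neighbor and every centroid equals $x$, so each mean in (1) is $s_{max}$. As $S_h\le s_{max}$, each $Q_g$ gives mass one to $(s_{max},\ldots,s_{max})$, which is the vector at which (2) evaluates it. Thus $\hat y_n(x)$ is a class with the largest count $k_g$.

Since $m\ge k\to\infty$, (4) and (5) give $k_g/m\to p(x,g)$. For large $n$, therefore, only a class maximizing $p(x,\cdot)$ can have the largest count, and the term for $x$ in (3) is zero. Dominated convergence gives $L_n\to L^*$ with probability one, and hence $E[L_n]\to L^*$.

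*Other tie rules.* Let $F_n(x)$ be the event that there are fewer than $k$ copies of $x$ among $X_1,\ldots,X_n$, or that some class with the largest count fails to maximize $p(x,\cdot)$. Given $X_1,\ldots,X_n$ and $U$, the labels of the copies of $x$ are exchangeable, so the counts have the same law whichever $k$ copies are selected. Thus $P(F_n(x))$ is the same as for ties by index, where the argument above shows that it tends to zero. Outside $F_n(x)$ all neighbors equal $x$, so (2) again selects a largest count and the term for $x$ in (3) is zero. Hence

$$0\le E[L_n]-L^*\le\sum_x p(x)P(F_n(x))\to0. \qquad\blacksquare$$

Some restriction on ties is necessary. Let $\mathcal B$ be a single point, with $P(Y=1)=2/3$ and $P(Y=2)=1/3$. If ties favor samples labeled 2, then eventually all $k$ neighbors have that label, and $L_n\to2/3$ although $L^*=1/3$. The almost sure conclusion also cannot be extended to all label-blind rules. On a one-point space local SDA is $k$-NN, which need not be strongly consistent when ties are broken at random and $k$ grows slowly [Kumari & Pestov, 2024, Proposition 1.2 of the arXiv version].

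## 5. Discussion

The simplification comes from identity (5). The original argument takes one limit to locate the neighbors and another to analyze their labels. With (5), the single limit (4) does both: at time $n$ it supplies the copies, and at time $m$ it decides the vote. No separate lemma on ordered neighbors is needed, and the law of their labels is never computed. The decision at each $x$ is eventually exactly optimal, so no inequality relating estimation error to classification error is needed either.

When ties are broken by index, the proof uses nothing about the data except (4). This gives three extensions.

First, $k_n$ may depend on the training data, labels included, provided that $k_n\to\infty$ and $k_n/n\to0$ with probability one. The proof is unchanged, because the event (4) does not involve $k$. This covers choosing $k$ by cross-validation from a range $[\alpha_n,\beta_n]$ with $\alpha_n\to\infty$ and $\beta_n/n\to0$.

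Second, the training pairs need not be independent of one another. Suppose they form a stationary ergodic sequence, and the test pair is drawn independently from its marginal distribution. Birkhoff's ergodic theorem says that time averages of an integrable function converge almost surely to its mean, which gives (4).

Third, any finite costs $C(f,g)$ may be used. Once the neighbors all equal $x$, local SDA chooses $f$ to minimize

$$\frac1m\sum_{g\in H}C(f,g)\big(N_m(x,g)+a\big).$$

Since $N_m(x,g)=0$ for $g\notin H$, this converges to $\sum_g C(f,g)p(x,g)$, the quantity minimized by the Bayes rule. The excess cost contributed by $x$ is therefore eventually zero. It is always at most $2p(x)\max_{f,g}|C(f,g)|$, so dominated convergence applies as before.

The hypotheses of the theorem force the distribution to be purely atomic, and the maximum entropy model drops out of the decision in the limit. Neither proof addresses distributions without atoms, where the fitted likelihoods may continue to influence the decision. Finding conditions for consistency in that case is a natural next question.
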